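\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=25truemm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}{Example}
\newtheorem{rem}{Remark}
\def\R{\mathbb{R}}
\def\MC{\mathcal{C}}
\def\MD{\mathcal{D}}
\def\ME{\mathcal{E}}
\def\MO{\mathcal{O}}
\def\MS{\mathcal{S}}
\def\E{\mathrm{E}}
\def\Cov{\mathrm{Cov}}

\title{\Large\textbf{Admissible and Bayes estimators that ignore the covariance matrix in normal and elliptical linear models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditions under which an estimator remains optimal when the error covariance $\sigma^2\Omega$ is replaced by $\sigma^2I_n$ are known for several classes of linear estimators.
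We treat arbitrary estimators, under squared loss and with $\sigma^2$ unknown.
For elliptical errors with a positive nonincreasing density generator, the values of an estimator that is admissible or Bayes under both matrices span a translate of an $\Omega$-invariant subspace.
This extends Kruskal's condition without assuming linearity or unbiasedness.
For normal errors we go further.
If $\Omega$ does not have Kariya's structure, that is, does not act as a scalar on the residual space, we find all pairs of priors whose posterior means of the coefficients coincide.
If, in addition, both priors are proper and one gives $1/\sigma^2$ a non-arithmetic law, the only solutions are conjugate normal priors satisfying the known condition for Bayes linear estimators.
For any family of covariance matrices containing $I_n$, we determine when all estimators admissible throughout the family are affine.
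We also show that such an admissible estimator can be consistent as $\sigma\downarrow0$ exactly under Kruskal's condition for at most two regressors, and exactly under Kariya's structure for three or more.
Finally, we determine when the posterior means of a nondegenerate $\sigma^2$ can coincide.
\end{abstract}

\section{Introduction}\label{sec:1}
We work with the general linear model
\begin{align}\label{glm}
y=X\beta+u,
\end{align}
in which $X\in\R^{n\times k}$ is known and has rank $k<n$, the error $u$ is centred at zero with dispersion matrix $\sigma^2\Omega$, and both $\beta\in\R^k$ and $\sigma^2>0$ are unknown.
We write $\MS^+(m)$ and $\MS^N(m)$ for the positive definite and the positive semidefinite matrices of order $m$, and assume $\Omega\in\MS^+(n)$.
The orthogonal projector onto the column space $\MC(X)$ is $P_X$, and $Q_X=I_n-P_X$.
The columns of $Z$ form a basis of $\MC(X)^\perp$.
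We put $\langle a,b\rangle_\Omega=a^\top\Omega^{-1}b$ and $\|a\|_\Omega^2=\langle a,a\rangle_\Omega$.

A classical question asks when $\Omega$ may be replaced by $I_n$ at no cost.
The ordinary and generalized least squares estimators $\hat\beta_{OLS}$ and $\hat\beta_{GLS}$ coincide if and only if
\begin{align}\label{kruskal}
\Omega\,\MC(X)=\MC(X);
\end{align}
see \cite{K68}, \cite{R67} and \cite{Z67}.
We call \eqref{kruskal} Kruskal's condition.
By \cite{K80}, the residual sum of squares $RSS(\Omega)=\|y-X\hat\beta_{GLS}\|_\Omega^2$ is a fixed multiple of $RSS(I_n)$ if and only if
\begin{align}\label{rss}
Q_X\Omega Q_X=\omega Q_X\quad\text{for some }\omega>0.
\end{align}
The two conditions hold together exactly when
\begin{align}\label{kariya}
\Omega=X\Gamma X^\top+\omega Q_X\quad\text{for some }\Gamma\in\MS^+(k),\ \omega>0,
\end{align}
or equivalently when $\Omega z=\omega z$ for all $z\in\MC(X)^\perp$.
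We call \eqref{kariya} Kariya's structure.

The question has since been answered for biased linear estimators.
\cite{BM88} considered admissibility within the linear class.
\cite{TK20}, \cite{MT25} and \cite{M26} considered general ridge estimators.
Our starting point is Theorem~4.2 of \cite{M25} on the Bayes linear estimator (BLE) $\hat\beta_{BL}(\Omega,K)=KX^\top(\Omega+XKX^\top)^{-1}y$, $K\in\MS^N(k)$.
It states that $\hat\beta_{BL}(\Omega,K_1)$ and $\hat\beta_{BL}(I_n,K_2)$ coincide if and only if
\begin{align}\label{mukasa}
\Omega XK_2=XK_1.
\end{align}
Such a result is useful when $\Omega$ is known only to lie in a family $\MO$, since an estimator that is optimal throughout $\MO$ needs no estimate of $\Omega$.

All of these results compare linear estimators, whereas Bayes and admissible estimators are usually nonlinear.
They therefore leave open whether a suitable non-normal prior could compensate for a wrong covariance matrix.
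We study this question without restricting the form of the estimator.
Section~\ref{sec:2} sets up the problem and proves the inequality on which the argument rests.

Section~\ref{sec:3} concerns estimators that are admissible or Bayes under every member of a family $\MO$ containing $I_n$.
For elliptical errors with a positive nonincreasing generator, Theorem~\ref{thm:structure} shows that the values of such an estimator span a translate of a common invariant subspace of $\MO$.
It also gives the form of the estimator unless every member has Kariya's structure.
For normal errors we deduce two characterizations.
All estimators admissible throughout $\MO$ are affine if and only if $\MO$ has no common eigenvector in $\MC(X)$ and some member fails \eqref{kariya} (Theorem~\ref{thm:linear}).
Some estimator admissible throughout $\MO$ is consistent as $\sigma\downarrow0$ if and only if every member satisfies \eqref{kruskal} when $k\le2$, and \eqref{kariya} when $k\ge3$ (Theorem~\ref{thm:consistent}).

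In Section~\ref{sec:4} we compare the posterior means of $\beta$ in the two models
\begin{align}\label{models}
\left\{
\begin{aligned}
&\text{Model 1:}\quad y\mid\beta,\sigma^2\sim N_n(X\beta,\sigma^2\Omega),\quad(\beta,\sigma^2)\sim\pi_1,\\
&\text{Model 2:}\quad y\mid\beta,\sigma^2\sim N_n(X\beta,\sigma^2I_n),\quad(\beta,\sigma^2)\sim\pi_2.
\end{aligned}
\right.
\end{align}
For every $\Omega$ without Kariya's structure, Theorem~\ref{thm:priors} lists all pairs of priors, proper or not, for which these means coincide.
Suppose further that both priors are proper and that, under one of them, $1/\sigma^2$ is not confined to the multiples of a single number.
Theorem~\ref{thm:proper} then shows that equality holds if and only if $\beta\mid\sigma^2\sim N_k(\beta_0,\sigma^2K_i)$ under $\pi_i$, with a common $\beta_0$ and with \eqref{mukasa}.
In this setting the condition found for BLEs is thus the complete answer among all priors.

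Characterizations of conjugate priors usually assume that the posterior mean is linear, as in \cite{DY79} and \cite{GD80}.
Closer to our result, \cite{Me76} deduced linearity from the Bayes property of all contractions of an estimator.
\cite{L26} deduced normality of a prior from the existence of one penalty that reproduces its posterior means at an accumulating set of noise levels.
Both treat a known scalar variance.
In \eqref{models} the variance is unknown, and the two priors are unrelated at the outset.

Section~\ref{sec:5} turns to the posterior means of $\sigma^2$ and obtains Bayesian counterparts of \eqref{rss} and \eqref{kariya}.
Section~\ref{sec:6} records what remains open.
In particular, under Kariya's structure we exhibit further solutions, but we do not list all of them.

\section{Preliminaries}\label{sec:2}
This section fixes the terminology and collects the tools used later.

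It is convenient to estimate $\theta=X\beta$.
An estimator is a Borel map $\delta:\R^n\to\MC(X)$, and we identify estimators that agree almost everywhere (a.e.).
The loss is $\|\delta-\theta\|^2$, and admissible estimators are understood to have finite risk.
Under $\Omega$, the density of $y$ is
\begin{align}\label{density}
p_\Omega(y\mid\theta,\sigma^2)=\det(\sigma^2\Omega)^{-1/2}f\bigl(\|y-\theta\|_\Omega^2/\sigma^2\bigr),
\end{align}
where $f$ is positive and nonincreasing on $[0,\infty)$ and may depend on $\Omega$.
Normal and multivariate $t$ errors are included.

A prior is a nonzero measure $\pi$ for $(\theta,\sigma^2)$ such that $\int(1+\|\theta\|)p_\Omega\,d\pi<\infty$ for a.e.\ $y$.
It is proper if it is a probability measure.
Its Bayes estimator $\delta_{\Omega,\pi}$ is the posterior mean of $\theta$.
Let $\MD(\Omega)$ be the class of a.e.\ limits of sequences of Bayes estimators under $\Omega$.

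We use the following published results.
For (i), see Theorem~4A.12 of \cite{B86} or Theorem~5.7.15 of \cite{LC98}, which apply because the densities are positive and the loss is strictly convex and coercive.
Part (ii) is Shinozaki's lemma; see \cite{R76}.
Parts (iii) and (iv) are due to \cite{C66} and \cite{JS61}.

\begin{lem}\label{lem:known}
(i) Every estimator that is admissible under $\Omega$ belongs to $\MD(\Omega)$.\\
(ii) Admissibility is the same for all positive definite quadratic losses.\\
(iii) If $x\sim N_p(\mu,I_p)$, then $Ax$ is admissible for $\mu$ if and only if $A$ is symmetric with eigenvalues in $[0,1]$, at most two of which equal $1$.\\
(iv) If $x\sim N_p(\mu,\sigma^2I_p)$ with $p\ge3$, and an independent $s\sim\sigma^2\chi^2_m$ with $m\ge1$ is observed, then $x$ is inadmissible for $\mu$ when $\sigma^2$ is unknown.
\end{lem}

An estimator $\delta$ has approximate limit $a$ at $y$ if, for every $\varepsilon>0$, the set $\{\|\delta-a\|<\varepsilon\}$ has Lebesgue density one at $y$.
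Let $\ME$ be the set of points at which an approximate limit exists.
The complement of $\ME$ is null, and the limit equals $\delta(y)$ a.e.\ \citep[Section~1.7]{EG92}.
We always use a version of $\delta$ that equals its approximate limit on $\ME$.

The inequality in the next proof is the one behind the ascent property of the mean shift algorithm \citep{CM02}.
The conclusion has the form of a cycle condition in revealed preference theory \citep{A67}.

\begin{lem}\label{lem:cycle}
Let $\delta\in\MD(\Omega)$.
There are no points $y_1,\dots,y_N\in\ME$ such that, with $y_{N+1}=y_1$,
\begin{align}\label{cycle}
\|y_{i+1}-\delta(y_i)\|_\Omega<\|y_i-\delta(y_i)\|_\Omega,\qquad i=1,\dots,N.
\end{align}
\end{lem}
\begin{proof}
First let $\delta=\delta_{\Omega,\pi}$, and take points at which the posterior mean exists.
Put $q_i=\|y_i-\theta\|_\Omega^2/\sigma^2$.
Since $f$ is nonincreasing,
\[
\sum_{i=1}^Nf(q_i)(q_{i+1}-q_i)\ge\sum_{i=1}^N\int_{q_i}^{q_{i+1}}f(q)\,dq=0.
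\]
Multiply by $\sigma^2\det(\sigma^2\Omega)^{-1/2}$ and integrate with respect to $\pi$.
As $\|y_{i+1}-\theta\|_\Omega^2-\|y_i-\theta\|_\Omega^2$ is affine in $\theta$, we obtain
\[
\sum_{i=1}^Nm(y_i)\bigl\{\|y_{i+1}-\delta(y_i)\|_\Omega^2-\|y_i-\delta(y_i)\|_\Omega^2\bigr\}\ge0,
\]
where $m(y)=\int p_\Omega\,d\pi>0$.
This excludes \eqref{cycle}.

Condition \eqref{cycle} is open in the pairs $(y_i,\delta(y_i))$.
For an a.e.\ limit of Bayes estimators, it is therefore excluded outside a null set.
Each pair $(y,\delta(y))$ with $y\in\ME$ is a limit of pairs $(y',\delta(y'))$ with $y'$ outside that null set.
Hence \eqref{cycle} is excluded on $\ME$.
\end{proof}

\begin{lem}\label{lem:invariance}
Let $\delta\in\MD(\Omega)$ take its values in a subspace $V\subseteq\MC(X)$.
Let $g$ be a linear map of $\R^n$ that fixes each point of $V$ and preserves $\|\cdot\|_\Omega$.
Then $g\ME=\ME$, and $\delta(gy)=\delta(y)$ for all $y\in\ME$.
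\end{lem}
\begin{proof}
Take $y\notin V$ such that $y$ and $y'=gy$ both lie in $\ME$.
Suppose that $a=\delta(y)$ differs from $a'=\delta(y')$.
For $\theta\in V$ we have $\|y-\theta\|_\Omega=\|y'-\theta\|_\Omega$, so for every $h\in\R^n$,
\begin{align}\label{perturb}
\|y'+h-\theta\|_\Omega^2-\|y-\theta\|_\Omega^2=2\langle h,y'-\theta\rangle_\Omega+\|h\|_\Omega^2.
\end{align}
The vectors $y'-a$ and $y'-a'$ are linearly independent, because $y'\notin V$.
Thus there are $c>0$ and a nonempty open cone of vectors $h$ with
\[
\langle h,y'-a\rangle_\Omega<-c\|h\|_\Omega,\qquad\langle h,y'-a'\rangle_\Omega>c\|h\|_\Omega.
\]
The cone has positive density at the origin.
It therefore contains an $h$ with $\|h\|_\Omega<c$, $y'+h\in\ME$ and $\|\delta(y'+h)-a'\|_\Omega<c$.
Then \eqref{perturb} is negative at $\theta=\delta(y)$ and positive at $\theta=\delta(y'+h)$.
The points $y$ and $y'+h$ contradict Lemma~\ref{lem:cycle}.

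We have shown that $\delta\circ g=\delta$ a.e.
Invertible linear maps preserve approximate limits, and the assertion follows.
\end{proof}

Given a subspace $V\subseteq\MC(X)$ with orthogonal projector $P_V$, write $y=b+z$ with $b\in V$ and $z\in V^\perp$.
The $\langle\cdot,\cdot\rangle_\Omega$-orthogonal projection of $y$ onto $V$ is $b-Bz$ for a linear map $B:V^\perp\to V$, and
\begin{align}\label{split}
\|y\|_\Omega^2=\|b-Bz\|_\Omega^2+q(z)
\end{align}
for a positive definite quadratic form $q$ on $V^\perp$.
Here $B=0$ if and only if $\Omega V=V$.
When $V=\MC(X)$, we have $q(z)=RSS(\Omega)$, and \eqref{rss} says that $q(z)=\|z\|^2/\omega$.

In the rest of this section the errors are normal.
We write $\eta=1/\sigma^2$ and regard priors as measures for $(\theta,\eta)$.

\begin{lem}\label{lem:laplace}
Let $\pi$ be a prior under which $\theta$ lies in a subspace $V\subseteq\MC(X)$.
Let $x$ be the $\langle\cdot,\cdot\rangle_\Omega$-orthogonal projection of $y$ onto $V$, and let $t=\|y\|_\Omega^2$.
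The posterior is proportional to
\begin{align}\label{laplace}
e^{\eta\langle x,\theta\rangle_\Omega-\eta t/2}\,\nu(d\theta,d\eta),\qquad\nu=\eta^{n/2}e^{-\eta\|\theta\|_\Omega^2/2}\,\pi.
\end{align}
A posterior expectation that exists for a.e.\ $y$ exists for all $y\notin V$, and is real analytic on $D=\{(x,t)\in V\times\R:t>\|x\|_\Omega^2\}$.
\end{lem}
\begin{proof}
Expanding $\|y-\theta\|_\Omega^2$ gives \eqref{laplace}.
Since $V\ne\R^n$, a subset of $D$ is null if and only if its preimage in $\R^n$ is null.
The set on which a Laplace transform converges absolutely is convex.
If it contains almost all of the open convex set $D$, it contains $D$, and the transform is analytic there.
\end{proof}

The last lemma supplies the example that makes \eqref{rss} and \eqref{kariya} exceptional.

\begin{lem}\label{lem:example}
Suppose that \eqref{rss} holds, and put $s=RSS(I_n)$.
There is a proper prior, with $\E\|\beta\|^2<\infty$ and with a density for $\sigma^2$, such that under $\Omega$
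\[
\E[\beta\mid y]=\frac{\hat\beta_{GLS}}{1+s^{1/4}},\qquad\E[\sigma^2\mid y]=\frac{s^{1/4}}{1+s^{1/4}}.
\]
In particular, $P_Xy/(1+s^{1/4})$ is proper Bayes and admissible under every $\Omega$ with Kariya's structure.
\end{lem}
\begin{proof}
Put $\lambda=1/\omega$, $\Phi=\lambda\Omega$ and $\xi=\lambda/\sigma^2$.
Then $\sigma^2\Omega=\xi^{-1}\Phi$ and $RSS(\Phi)=s$.
Let $R$ be the law on $(\lambda,\infty)$ with Laplace transform
\[
\ell(s)=\int e^{-\xi s/2}R(d\xi)=\exp\bigl(-\tfrac12\lambda s-\tfrac23\lambda s^{3/4}\bigr).
\]
This is a positive stable law of index $3/4$, shifted by $\lambda$.
Give $\xi$ the law proportional to $\xi^{1-(n-k)/2}R(d\xi)$, which has finite mass because $1-(n-k)/2<3/4$.
Given $\xi$, let
\[
\beta\sim N_k\bigl(0,(\lambda^{-1}-\xi^{-1})(X^\top\Phi^{-1}X)^{-1}\bigr).
\]
Given $\xi$, the estimator $\hat\beta_{GLS}$ is independent of its residual vector, and its law $N_k(0,\lambda^{-1}(X^\top\Phi^{-1}X)^{-1})$ does not involve $\xi$.
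The posterior of $\xi$ is therefore proportional to $\xi e^{-\xi s/2}R(d\xi)$, and
\[
\E[\sigma^2\mid y]=\E[\lambda/\xi\mid y]=\frac{\lambda\ell(s)}{-2\ell'(s)}=\frac{1}{1+s^{-1/4}}.
\]
The formula for $\beta$ follows from $\E[\beta\mid\xi,y]=(1-\lambda/\xi)\hat\beta_{GLS}$.
Under \eqref{kariya} we have $X\hat\beta_{GLS}=P_Xy$, and an a.e.\ unique Bayes estimator with finite Bayes risk is admissible.
\end{proof}

\section{Admissibility under several covariance matrices}\label{sec:3}
Throughout this section, $\MO$ is an arbitrary subset of $\MS^+(n)$ containing $I_n$.
Any nonempty family can be brought to this form by a linear transformation of $y$.
We begin with the structure theorem, which does not require normality.

\begin{thm}\label{thm:structure}
Assume \eqref{density}, and let $\delta\in\MD(\Omega)$ for every $\Omega\in\MO$.
This holds in particular if $\delta$ is admissible or Bayes under each member of $\MO$.
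Let $\theta_0+V$ be the smallest affine subspace containing almost all values of $\delta$.\\
(i) We have $\Omega V=V$ for every $\Omega\in\MO$.\\
(ii) Suppose that some member of $\MO$ does not have Kariya's structure.
Let $V_1,\dots,V_r$ ($r\ge0$) be the joint eigenspaces of $\MO$ in $V$, and let $U$ be the orthogonal complement of their sum in $V$.
Then
\begin{align}\label{form}
\delta(y)=a+Ay+\sum_{j=1}^r\nabla\psi_j(P_{V_j}y)\quad\text{a.e.},
\end{align}
where $a\in\MC(X)$, each $\psi_j:V_j\to\R$ is convex, and $A\in\MS^N(n)$ satisfies $\MC(A)\subseteq U$ and $A\Omega=\Omega A$ for every $\Omega\in\MO$.
\end{thm}
\begin{proof}
The estimator $\delta(y+\theta_0)-\theta_0$ belongs to the same classes $\MD(\Omega)$, as one sees by translating the priors.
We may thus assume $\theta_0=0$.

(i) Fix $\Omega\in\MO$, and suppose that $B\ne0$ in \eqref{split}.
The maps
\[
b+z\mapsto b-z\qquad\text{and}\qquad b+z\mapsto(b-2Bz)-z
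\]
fix $V$ pointwise and preserve $\|\cdot\|$ and $\|\cdot\|_\Omega$, respectively.
Applying Lemma~\ref{lem:invariance} to each of them and composing, we obtain
\begin{align}\label{periodic}
y+2jBz\in\ME,\qquad\delta(y+2jBz)=\delta(y)\qquad(y=b+z\in\ME,\ j\in\mathbb Z).
\end{align}
Fix $y=b+z\in\ME$ with $w=2Bz\ne0$.
For a.e.\ $y'=b'+z'\in\ME$, the vector $w'=2Bz'$ is such that $\|w'\|/\|w\|$ is irrational.
For such $y'$, put $e=w/\|w\|$ and $e'=w'/\|w'\|$.
Choose signs $\epsilon,\epsilon'\in\{-1,1\}$, and let $y_j=y+\epsilon jw$ and $y'_l=y'+\epsilon'lw'$.
For fixed $\theta$,
\[
\|y_j-\theta\|=j\|w\|+\epsilon e^\top(y-\theta)+o(1)\qquad(j\to\infty),
\]
and similarly for $y'_l$.
By irrationality, the numbers $l\|w'\|-j\|w\|$ with $j,l\ge N$ are dense in $\R$ for every $N$.
Given $t\in\R$, we can therefore let $j,l\to\infty$ in such a way that, for every $\theta$,
\[
\|y'_l-\theta\|-\|y_j-\theta\|\longrightarrow t+c^\top\theta,\qquad c=\epsilon e-\epsilon'e'.
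\]
If $c^\top\delta(y)<c^\top\delta(y')$, choose $t$ so that this limit is negative at $\delta(y)$ and positive at $\delta(y')$.
By \eqref{periodic}, the points $y_j$ and $y'_l$ then eventually contradict Lemma~\ref{lem:cycle} for $I_n$.
Hence $c^\top\{\delta(y)-\delta(y')\}\ge0$ for all four choices of signs.
It follows that $e^\top\delta(y')=e^\top\delta(y)$ for a.e.\ $y'$.
As $e$ is a unit vector in $V$, this contradicts the minimality of $V$.
Thus $B=0$, which means $\Omega V=V$.

(ii) We first show that $\delta$ does not depend on $z$.
Let $\Omega_*\in\MO$ fail \eqref{kariya}.
By (i), $\Omega_*$ preserves $V^\perp$.
It is not scalar there, since $V^\perp\supseteq\MC(X)^\perp$.
So $\|z\|_{\Omega_*}/\|z\|$ ranges over an interval $[c_1,c_2]$ with $c_1<c_2$.
By linear isometries of these two norms on $V^\perp$, a nonzero $z$ can be moved to any $z'$ with $c_1/c_2\le\|z'\|/\|z\|\le c_2/c_1$.
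By iteration it can be moved to any nonzero $z'$.
Extend these isometries by the identity on $V$ and apply Lemma~\ref{lem:invariance}.
We obtain a set $\ME_0$ of full measure in $V$ and a map $d:\ME_0\to V$ such that
\[
b+z\in\ME,\qquad\delta(b+z)=d(b)\qquad(b\in\ME_0,\ z\in V^\perp\setminus\{0\}).
\]

Next, fix $\Omega\in\MO$ and $b_1,\dots,b_N\in\ME_0$, with cyclic indices.
Put
\[
\gamma_i=\|b_{i+1}-d(b_i)\|_\Omega^2-\|b_i-d(b_i)\|_\Omega^2,\qquad\bar\gamma=\frac1N\sum_{i=1}^N\gamma_i.
\]
There are $s_i>0$ with $s_{i+1}-s_i=\bar\gamma-\gamma_i$ for all $i$.
Choose $z_i\in V^\perp$ with $\|z_i\|_\Omega^2=s_i$.
If $\bar\gamma<0$, the points $b_i+z_i$ satisfy \eqref{cycle}.
Hence $\bar\gamma\ge0$, that is,
\[
\sum_{i=1}^N(b_{i+1}-b_i)^\top\Omega^{-1}d(b_i)\le0.
\]
Thus $\Omega^{-1}d$ is cyclically monotone.
By Theorem~24.8 of \cite{Ro70}, it is a selection of the subdifferential of a convex function $\psi_\Omega$.
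The domain of $\psi_\Omega$ is convex and dense, so it is all of $V$.
With $\psi=\psi_{I_n}$ we have $d=\nabla\psi=\Omega\nabla\psi_\Omega$ a.e.

Convolve these functions with a common smooth compactly supported kernel, and let $H(b)$ be the Hessian of the smoothed $\psi$.
Both $H(b)$ and $\Omega^{-1}H(b)$ are symmetric, so $H(b)$ commutes on $V$ with every $\Omega\in\MO$.
It therefore preserves each of the mutually orthogonal spaces $V_1,\dots,V_r$ and $U$.
Hence the smoothed $\psi$ is a sum of functions on these spaces.

Let $T$ be its third derivative on $U$ at any point.
This symmetric trilinear form satisfies $T(\Omega u,v,w)=T(u,\Omega v,w)$.
Consequently its kernel $U_0=\{u\in U:T(u,\cdot,\cdot)=0\}$ is invariant under $\MO$.
As in the proof that the centre of a cubic form is commutative \citep{H75}, for $\Omega,\Omega'\in\MO$ we have
\[
T(\Omega\Omega'u,v,w)=T(u,\Omega v,\Omega'w)=T(\Omega'\Omega u,v,w).
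\]
So $\Omega\Omega'-\Omega'\Omega$ maps $U$ into $U_0$, and the members of $\MO$ commute on the invariant space $U\cap U_0^\perp$.
If this space were nonzero, it would contain a common eigenvector, contrary to the definition of $U$.
Thus $T=0$, and the summand on $U$ is a polynomial of degree at most two.

Both additivity and this degree bound pass to the limit as the kernel shrinks.
Let $A$ be the Hessian of $\psi$ on $U$, extended by zero on $U^\perp$.
It has the stated properties, and \eqref{form} follows.
\end{proof}

From now on the errors are normal.
We shall meet the estimators
\begin{align}\label{affine}
\delta(y)=\theta_0+A(y-\theta_0),
\end{align}
where $\theta_0\in\MC(X)$, $\MC(A)\subseteq\MC(X)$, and $A$ is symmetric with eigenvalues in $[0,1]$, at most two of which equal $1$.

\begin{lem}\label{lem:affine}
(i) If $A\Omega=\Omega A$, the estimator \eqref{affine} is admissible under $\Omega$.\\
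(ii) Let $a\in\MC(X)$ and $A\in\MS^N(n)$ with $\MC(A)\subseteq\MC(X)$.
If $a+Ay$ is admissible under $I_n$, it has the form \eqref{affine}.
\end{lem}
\begin{proof}
(i) By translation, take $\theta_0=0$.
Put $x=\Omega^{-1/2}y$ and $M=\Omega^{-1/2}\MC(X)$.
Then $\Omega^{-1/2}\delta=Ax$ and $\MC(A)\subseteq M$.
For known $\sigma^2$ the statistic $P_Mx$ is sufficient, so $\delta$ is admissible by Lemma~\ref{lem:known}-(ii) and (iii).
An estimator that is admissible for every known $\sigma^2$ is admissible for unknown $\sigma^2$.

(ii) In an orthonormal basis of $\MC(X)$ that diagonalizes $A$, the coordinates of the estimator are $a_i+\alpha_ib_i$, where the $b_i$ are the coordinates of $P_Xy$.
If $\alpha_i>1$, or if $\alpha_i=1$ and $a_i\ne0$, replacing this coordinate by $b_i$ lowers the risk.
Hence all $\alpha_i\le1$, and $a=(I_n-A)\theta_0$ for some $\theta_0\in\MC(X)$.
By Lemma~\ref{lem:known}-(iv), at most two of the $\alpha_i$ equal $1$.
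\end{proof}

\begin{cor}\label{cor:exist}
For normal errors, a nonconstant estimator admissible under every $\Omega\in\MO$ exists if and only if $\MC(X)$ contains a nonzero subspace $V$ that is invariant under $\MO$.
\end{cor}
\begin{proof}
Necessity is Theorem~\ref{thm:structure}-(i).
For sufficiency, take $A=P_V/2$ in Lemma~\ref{lem:affine}-(i).
\end{proof}

The next theorem identifies the families for which linearity is a consequence of admissibility.

\begin{thm}\label{thm:linear}
For normal errors, the following are equivalent.\\
(a) Every estimator that is admissible under all $\Omega\in\MO$ is affine.\\
(b) The members of $\MO$ have no common eigenvector in $\MC(X)$, and at least one of them does not have Kariya's structure.\\
Under (b), the estimators admissible under all $\Omega\in\MO$ are exactly those of the form \eqref{affine} with $A\Omega=\Omega A$ for every $\Omega\in\MO$.
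\end{thm}
\begin{proof}
Under (b) we have $r=0$ in \eqref{form}.
This gives (a), and Lemma~\ref{lem:affine} gives the last assertion.

Suppose that (b) fails.
If every member has Kariya's structure, the estimator of Lemma~\ref{lem:example} contradicts (a).
Otherwise there is a unit vector $v\in\MC(X)$ with $\Omega v=\omega(\Omega)v$ for all $\Omega\in\MO$.
Under $\Omega$, take the prior with $\sigma^2=1/\omega(\Omega)$ and $\theta=\pm v$ with equal probabilities.
Its Bayes estimator is $v\tanh(v^\top y)$.
This estimator is admissible, does not depend on $\Omega$, and is not affine.
\end{proof}

\begin{rem}
Suppose that $\theta_0=0$ and that $1$ is not an eigenvalue of $A$.
Then \eqref{affine} is $X\hat\beta_{BL}(I_n,K_2)$, where $XK_2X^\top=A(I_n-A)^{-1}$.
The relation $A\Omega=\Omega A$ says that \eqref{mukasa} holds for some $K_1\in\MS^N(k)$.
Under (b), every estimator admissible throughout $\MO$ is therefore a translate of one of the BLEs found by \cite{M25}, or a limit of such translates.
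\end{rem}

Call $\delta$ consistent if $\delta(y)\to\theta$ in probability as $\sigma\downarrow0$, for every $\theta\in\MC(X)$ and $\Omega\in\MO$.

\begin{thm}\label{thm:consistent}
For normal errors, a consistent estimator admissible under every $\Omega\in\MO$ exists if and only if one of the following holds:\\
(i) $k\le2$, and every member of $\MO$ satisfies Kruskal's condition \eqref{kruskal};\\
(ii) $k\ge3$, and every member of $\MO$ has Kariya's structure \eqref{kariya}.
\end{thm}
\begin{proof}
In case (i), $P_Xy$ is consistent, and it is admissible by Lemma~\ref{lem:affine}.
In case (ii), the estimator of Lemma~\ref{lem:example} is admissible, and it is consistent because $RSS(I_n)\to0$ in probability.

Conversely, consistency forces $V=\MC(X)$ in Theorem~\ref{thm:structure}, so every member satisfies \eqref{kruskal}.
Suppose that some member fails \eqref{kariya}.
By \eqref{form}, $\delta(y)=\nabla\psi(P_Xy)$ a.e.\ for a convex $\psi:\MC(X)\to\R$.
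The gradient of a finite convex function exists a.e.\ and is continuous relative to the set on which it exists \citep[Theorem~25.5]{Ro70}.
Consistency therefore gives $\nabla\psi(\theta)=\theta$ for a.e.\ $\theta$, so $\delta(y)=P_Xy$.
By Lemma~\ref{lem:known}-(iv), $k\le2$.
\end{proof}

\begin{rem}
The proof of necessity uses consistency under only one member of $\MO$.
An estimator whose risk is at most that of least squares is consistent under the matrix in question.
Hence, if $k\ge3$ and $\Omega$ fails \eqref{kariya}, no improvement on least squares is admissible under both $I_n$ and $\Omega$.
This is so even when $\hat\beta_{OLS}$ and $\hat\beta_{GLS}$ coincide.
\end{rem}

\section{Equality between two Bayes estimators}\label{sec:4}
\subsection{Theoretical results}
We now return to the normal models \eqref{models} and look for the priors that satisfy
\begin{align}\label{equal}
\delta_{\Omega,\pi_1}(y)=\delta_{I_n,\pi_2}(y)\quad\text{a.e.}
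\end{align}
The answer is expressed through the exponential dispersion models of \cite{J87}.

\begin{defn}
Let $\psi$ be a real function on a subspace $L$ of $\R^n$.
The set $\Lambda(\psi)$ consists of those $t>0$ for which there is a probability measure $G_{\psi,t}$ on $L$ with
\[
\int e^{t\,b^\top v}\,G_{\psi,t}(dv)=e^{t\psi(b)}\quad\text{for all }b\in L.
\]
Such a measure is unique.
For $t\in\Lambda(\psi)$ we put $\Pi_{\psi,t}(dv)=e^{t\|v\|^2/2}G_{\psi,t}(dv)$.
\end{defn}

First we describe the priors whose Bayes estimator makes no use of the residuals.

\begin{lem}\label{lem:free}
Let $\Phi\in\MS^+(n)$, and let $L\subseteq\MC(X)$ be a subspace with $\Phi L=L$.
A prior $\pi$ satisfies $\delta_{\Phi,\pi}(y)=d(P_Ly)$ a.e.\ for some $d:L\to L$ if and only if
\[
\pi(d\theta,d\eta)=\rho(d\eta)\,e^{\eta\|\theta\|_\Phi^2/2}\,G_\eta(d\theta)
\]
for a measure $\rho$, a probability kernel $G_\eta$ on $L$ and a smooth $\varphi:L\to\R$ such that, for $\rho$-a.e.\ $\eta$,
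\begin{align}\label{kernel}
\int e^{\eta\langle b,\theta\rangle_\Phi}G_\eta(d\theta)=e^{\eta\varphi(b)}\quad\text{for all }b\in L.
\end{align}
In this case $d=\Phi\nabla\varphi$ a.e.
\end{lem}
\begin{proof}
Since $\Phi L=L$, the projector $P_L$ is also orthogonal for $\langle\cdot,\cdot\rangle_\Phi$.
For a prior of the stated form, differentiating \eqref{kernel} gives $\E[\theta\mid\eta,y]=\Phi\nabla\varphi(P_Ly)$.
This does not involve $\eta$, which proves sufficiency.

For necessity, apply Lemma~\ref{lem:laplace} under $\Phi$ with $V=\MC(X)$.
If $c\perp L$, the Laplace transform of $(c^\top\theta)\nu$ vanishes on $D$.
As $(\theta,\eta)\mapsto(\eta\theta,\eta)$ is injective, $(c^\top\theta)\nu=0$.
Thus $\theta\in L$ under $\pi$.

Now apply Lemma~\ref{lem:laplace} with $V=L$.
The posterior mean is continuous in $(b,t)\in D$ and equals $d(b)$ a.e.
It is therefore independent of $t$, and we may take $d$ continuous, with equality throughout $D$.
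Since $(0,1)\in D$, the $\eta$-marginal $\nu_0$ of $\nu$ is $\sigma$-finite.
Write $\nu=\nu_0(d\eta)G_\eta(d\theta)$ with a probability kernel $G_\eta$.
For every $b\in L$ and $t>\|b\|_\Phi^2$,
\[
\int e^{-\eta t/2}\left[\int\{\theta-d(b)\}e^{\eta\langle b,\theta\rangle_\Phi}G_\eta(d\theta)\right]\nu_0(d\eta)=0.
\]
By uniqueness of Laplace transforms, the bracket vanishes for $\nu_0$-a.e.\ $\eta$.

Denote the left side of \eqref{kernel} by $M_\eta(b)$, and let $b$ run through a countable dense set.
For $\nu_0$-a.e.\ $\eta$, the function $M_\eta$ is finite on this set, and hence on $L$ by convexity.
It also satisfies $\Phi\nabla\log M_\eta=\eta d$ on this set, and hence on $L$ by continuity.
Since $M_\eta(0)=1$, the function $\varphi=\eta^{-1}\log M_\eta$ does not depend on $\eta$.
It remains to put $\rho=\eta^{-n/2}\nu_0$.
\end{proof}

Let $\omega_1,\dots,\omega_p$ be the distinct eigenvalues of $\Omega$, and put
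\[
L_j=\{v\in\MC(X):\Omega v=\omega_jv\},\qquad L=L_1\oplus\dots\oplus L_p.
\]
Some or all of the $L_j$ may be $\{0\}$.
The space $L$ is the largest $\Omega$-invariant subspace of $\MC(X)$.

\begin{thm}\label{thm:priors}
In \eqref{models}, suppose that $\Omega$ does not have Kariya's structure.
Two priors satisfy \eqref{equal} if and only if there are $\theta_0\in\MC(X)$, functions $\psi_j:L_j\to\R$, a measure $\rho_1$ concentrated on $\bigcap_j\omega_j\Lambda(\psi_j)$ and a measure $\rho_2$ concentrated on $\bigcap_j\Lambda(\psi_j)$ with the following property.
Under both priors $\theta=\theta_0+v_1+\dots+v_p$ with $v_j\in L_j$, and
\begin{align}\label{priors}
\pi_1=\rho_1(d\eta)\prod_{j=1}^p\Pi_{\psi_j,\eta/\omega_j}(dv_j),\qquad
\pi_2=\rho_2(d\eta)\prod_{j=1}^p\Pi_{\psi_j,\eta}(dv_j).
\end{align}
The common estimator is then $\theta_0+\sum_j\nabla\psi_j\bigl(P_{L_j}(y-\theta_0)\bigr)$.
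\end{thm}
\begin{proof}
Assume \eqref{equal}, and apply Theorem~\ref{thm:structure} with $\MO=\{I_n,\Omega\}$.
After a translation by $\theta_0$, the common estimator takes values in a subspace $V\subseteq L$ and depends only on $P_Vy$.
So Lemma~\ref{lem:free} applies with $\Phi=\Omega$ and with $\Phi=I_n$.
It yields smooth functions $\varphi_1$ and $\varphi_2$ on $L$, vanishing at $0$, with $\Omega\nabla\varphi_1=\nabla\varphi_2$.
The Hessian of $\varphi_2$ therefore commutes with $\Omega$ on $L$.
Hence there are functions $\psi_j$ with $\psi_j(0)=0$ and
\begin{align}\label{additive}
\varphi_1(b)=\sum_{j=1}^p\omega_j^{-1}\psi_j(P_{L_j}b),\qquad\varphi_2(b)=\sum_{j=1}^p\psi_j(P_{L_j}b).
\end{align}
For $\Phi=\Omega$, equation \eqref{kernel} now reads
\[
\int\exp\Bigl(\sum_j\frac{\eta}{\omega_j}b_j^\top v_j\Bigr)\,dG_\eta=\prod_j\exp\Bigl(\frac{\eta}{\omega_j}\psi_j(b_j)\Bigr),\qquad b_j\in L_j.
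\]
Thus $\eta/\omega_j\in\Lambda(\psi_j)$ for each $j$, and $G_\eta$ is the product of the measures $G_{\psi_j,\eta/\omega_j}$.
This gives the formula for $\pi_1$.
The formula for $\pi_2$ is obtained in the same way.

Conversely, after translation the priors \eqref{priors} satisfy \eqref{kernel} with the functions \eqref{additive}.
By Lemma~\ref{lem:free}, both have the stated Bayes estimator.
\end{proof}

For proper priors the sets $\Lambda(\psi_j)$ are severely restricted.
The following proof uses zero counting and Hadamard's theorem, as is customary for entire characteristic functions.

\begin{lem}\label{lem:dichotomy}
Suppose that $\Pi_{\psi,t_0}$ has finite mass for some $t_0\in\Lambda(\psi)$.
Then either $\psi$ is a polynomial of degree at most two, or $\Lambda(\psi)\subseteq\{\lambda,2\lambda,\dots\}$ for some $\lambda>0$.
\end{lem}
\begin{proof}
Fix $b$ in the domain of $\psi$.
For $t\in\Lambda(\psi)$, the function $F_t(\zeta)=\int e^{t\zeta b^\top v}G_{\psi,t}(dv)$ is entire and equals $e^{t\psi(\zeta b)}$ for real $\zeta$.
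So the meromorphic function $F_t'/(tF_t)$ does not depend on $t$.
Suppose that, for some $b$, the function $F_{t_0}$ has a zero of order $N$.
Comparing residues, we see that $tN/t_0$ is a positive integer for every $t\in\Lambda(\psi)$.
The second alternative then holds with $\lambda=t_0/N$.

Otherwise $F_{t_0}$ has no zeros, whatever $b$ is.
Since $\operatorname{Re}(\zeta)\,b^\top v-\|v\|^2/2\le|\zeta|^2\|b\|^2/2$, we have $|F_{t_0}(\zeta)|\le c\,e^{t_0|\zeta|^2\|b\|^2/2}$, where $c$ is the mass of $\Pi_{\psi,t_0}$.
By Hadamard's factorization theorem, $\psi(\zeta b)$ is a polynomial of degree at most two in $\zeta$.
Hence the smooth function $\psi$ equals its second-order Taylor polynomial at $0$.
\end{proof}

A law on $(0,\infty)$ is called arithmetic if it is concentrated on $\{\lambda,2\lambda,\dots\}$ for some $\lambda>0$.
The law of $1/\sigma^2$ is non-arithmetic whenever $\sigma^2$ has a density or is unbounded.

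\begin{thm}\label{thm:proper}
In \eqref{models}, suppose that $\Omega$ does not have Kariya's structure, that both priors are proper, and that the law of $1/\sigma^2$ is non-arithmetic under at least one of them.
Then \eqref{equal} holds if and only if there are $\beta_0\in\R^k$ and $K_1,K_2\in\MS^N(k)$ such that
\[
\beta\mid\sigma^2\sim N_k(\beta_0,\sigma^2K_i)\ \text{ under }\pi_i\quad(i=1,2),\qquad\Omega XK_2=XK_1.
\]
No relation between the two laws of $\sigma^2$ is required.
\end{thm}
\begin{proof}
For such priors, the two posterior means of $\beta-\beta_0$ are the BLEs $\hat\beta_{BL}(\Omega,K_1)$ and $\hat\beta_{BL}(I_n,K_2)$ evaluated at $y-X\beta_0$.
They coincide by \eqref{mukasa}.

Conversely, \eqref{equal} implies \eqref{priors}.
Every factor in \eqref{priors} is a nonzero measure.
So $\rho_i$ has the same null sets as the law of $\eta$ under $\pi_i$, and properness makes each factor finite for $\rho_i$-a.e.\ $\eta$.
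If some $\psi_j$ were not a polynomial of degree at most two, Lemma~\ref{lem:dichotomy} would make both laws of $\eta$ arithmetic.
Hence
\[
\psi_j(b)=a_j^\top b+\tfrac12b^\top A_jb,\qquad G_{\psi_j,t}=N(a_j,t^{-1}A_j),
\]
with $a_j\in L_j$ and $A_j$ positive semidefinite on $L_j$.
Diagonalize $A_j$ and complete the square.
This shows that $\Pi_{\psi_j,t}$ is finite only if all eigenvalues of $A_j$ are less than $1$, and that it is then proportional to
\[
N\bigl((I-A_j)^{-1}a_j,\ t^{-1}A_j(I-A_j)^{-1}\bigr).
\]
Let $S$ equal $A_j(I-A_j)^{-1}$ on each $L_j$ and vanish on $L^\perp$.
Given $\sigma^2$, the vector $\theta$ is normal under both priors, with the same mean $X\beta_0=\theta_0+\sum_j(I-A_j)^{-1}a_j$.
Its covariance matrix is $\sigma^2\Omega S$ under $\pi_1$ and $\sigma^2S$ under $\pi_2$.
Writing $\Omega S=XK_1X^\top$ and $S=XK_2X^\top$, we obtain $\Omega XK_2=XK_1$.
\end{proof}

\begin{rem}
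(i) The conclusion of Theorem~\ref{thm:proper} fails for every $\Omega$ with Kariya's structure, by Lemma~\ref{lem:example}.\\
(ii) The non-arithmetic assumption cannot be dropped when some $L_j$ contains a unit vector $v$.
Take $\psi_j(b)=\log\cosh(v^\top b)$ and let the other functions be zero.
For integer $t\ge1$, the measure $G_{\psi_j,t}$ is the law of $v$ times the mean of $t$ independent symmetric signs.
Then \eqref{priors} gives proper priors with common estimator $v\tanh(v^\top y)$.
The law of $\eta$ can be any law on $\{\omega_j,2\omega_j,\dots\}$ under $\pi_1$, and any law on $\{1,2,\dots\}$ under $\pi_2$.\\
(iii) The same argument, with $\Phi=I_n$ and $L=\MC(X)$ in Lemma~\ref{lem:free}, characterizes the conjugate prior in Model~2 alone.
For a proper prior with non-arithmetic $1/\sigma^2$, the posterior mean of $\beta$ is a function of $\hat\beta_{OLS}$ if and only if $\beta\mid\sigma^2\sim N_k(\beta_0,\sigma^2K)$ for some $\beta_0$ and $K$.
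\end{rem}

\subsection{Applications}
We apply the results to the two models for which \cite{M25} found BLEs that avoid two-step estimation.
The errors are normal in both examples.

\begin{exam}[\textbf{Rao's mixed-effects model}]
Let $k\ge2$ and $n-k\ge2$, and let $\MO$ consist of all matrices
\[
\Omega=I_n+X\bar\Gamma X^\top+Z\bar\Delta Z^\top,\qquad\bar\Gamma\in\MS^N(k),\ \bar\Delta\in\MS^N(n-k).
\]
Condition (b) of Theorem~\ref{thm:linear} holds.
A matrix $A$ as in \eqref{affine} commutes with all of $\MO$ if and only if it is a multiple of $P_X$.
Hence the estimators of $\beta$ that are admissible for every $(\bar\Gamma,\bar\Delta)$ are exactly
\[
\beta_0+\alpha(\hat\beta_{OLS}-\beta_0),\qquad\beta_0\in\R^k,\quad0\le\alpha<1,
\]
together with $\hat\beta_{OLS}$ when $k=2$.
Up to translation, this characterizes the shrunken estimators of \cite{MW73} among all estimators.

When $\bar\Delta=0$, every member has Kariya's structure.
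The shrinkage factor can then depend on the data, but for proper Bayes estimators it can do so only through the residual sum of squares.
\end{exam}

\begin{prop}
Let the errors be normal and $k\ge2$.
Suppose that $\delta$ is proper Bayes under $\Omega=I_n+X\bar\Gamma X^\top$ for every $\bar\Gamma\in\MS^N(k)$.
Then there are $\theta_0\in\MC(X)$ and a real function $h$ such that
\[
\delta(y)=\theta_0+\{1-h(RSS(I_n))\}(P_Xy-\theta_0)\quad\text{a.e.}
\]
\end{prop}
\begin{proof}
By Lemma~\ref{lem:laplace}, $\delta$ is analytic in $b=P_Xy$ and $s=RSS(I_n)>0$.
Let $J$ be its Jacobian in $b$.
Differentiating the posterior mean under $\Omega$ gives, on $\MC(X)$, the identities $J\Omega=\Cov(\theta,\eta(\theta-b)\mid y)$ and $\partial_s\delta=-\frac12\Cov(\theta,\eta\mid y)$.
Therefore
\begin{align}\label{sym}
J\Omega-2(\partial_s\delta)(b-\delta)^\top=\E\bigl[\eta(\theta-\delta)(\theta-\delta)^\top\mid y\bigr]
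\end{align}
is symmetric.
Subtracting the case $\bar\Gamma=0$, we find that $JX\bar\Gamma X^\top$ is symmetric for all $\bar\Gamma$.
So $J$ is scalar on $\MC(X)$.
Since $k\ge2$, equality of mixed partial derivatives shows that this scalar does not depend on $b$.
Thus $b-\delta=h(s)b-c(s)$ with $h$ and $c$ analytic.

The symmetry of \eqref{sym} now says that $(h'b-c')\wedge(hb-c)=0$ for all $b$.
Hence $hc'=h'c$ and $c'\wedge c=0$.
If $h\not\equiv0$, analyticity gives $c=h\theta_0$ for a constant $\theta_0$, as required.
If $h\equiv0$, then $c$ stays in a fixed line, so $e^\top(b-\delta)\equiv0$ for some nonzero $e\in\MC(X)$.
The marginal density $m(b,s)$ of $y$ under $I_n$ then satisfies $e^\top\nabla_bm=2\partial_s\{m\,e^\top(b-\delta)\}=0$.
This is impossible for a probability density.
\end{proof}

\begin{exam}[\textbf{Spatial error model}]
Let $W$ be a nonnegative weight matrix with unit row sums, and let
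\[
\Omega(\varrho)^{-1}=I_n-\varrho(W+W^\top)+\varrho^2W^\top W,\qquad-1<\varrho<1.
\]
By Corollary~\ref{cor:exist}, a nonconstant estimator admissible for every $\varrho$ exists if and only if $\MC(X)$ contains a nonzero subspace invariant under both $W+W^\top$ and $W^\top W$.
For a common mean, where $X$ is the vector of ones, this holds if and only if the columns of $W$ also sum to one.
Suppose that $W$ is the row-normalized matrix of a connected contiguity graph.
The condition then says that all regions have the same number of neighbours.
On any other connected map, every nonconstant estimator of the mean is inadmissible for some value of $\varrho$.
\end{exam}

\section{Equality between two Bayes estimators of the variance}\label{sec:5}
\cite{M25} also compared the residual sums of squares of two BLEs.
For full Bayes estimators, the corresponding question is whether
\begin{align}\label{equalvar}
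\E_1[\sigma^2\mid y]=\E_2[\sigma^2\mid y]<\infty\quad\text{a.e.},
\end{align}
where $\E_i$ refers to Model~$i$ in \eqref{models}.
This is trivial if both priors fix $\sigma^2$ at the same value, so we exclude degenerate laws of $\sigma^2$.

\begin{thm}\label{thm:variance}
In \eqref{models}, consider pairs of priors under which $\sigma^2$ is not concentrated at one point.\\
(i) Some such pair satisfies \eqref{equalvar} if and only if \eqref{rss} holds.\\
(ii) Some such pair satisfies both \eqref{equal} and \eqref{equalvar} if and only if $\Omega$ has Kariya's structure.\\
In both cases the priors can be chosen proper.
\end{thm}
\begin{proof}
Sufficiency in both parts follows by applying Lemma~\ref{lem:example} to $\Omega$ and to $I_n$.

For necessity, suppose that \eqref{equalvar} holds and that $\theta$ lies in a subspace $V\subseteq\MC(X)$ under both priors.
We claim that the form $q$ in \eqref{split} is a multiple of $\|z\|^2$.
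This is clear if $\dim V^\perp=1$, so let $\dim V^\perp\ge2$.
By Lemma~\ref{lem:laplace}, equation \eqref{equalvar} can be written with continuous functions $h_1,h_2$ as
\begin{align}\label{hh}
h_1(b-Bz,q(z))=h_2(b,\|z\|^2)\qquad(b\in V,\ z\in V^\perp\setminus\{0\}).
\end{align}
Raising $\|z\|^2$ from $s$ to $s'$ reweights the nondegenerate posterior of $\sigma^2$ in Model~2 by the strictly increasing function $e^{-(s'-s)/(2\sigma^2)}$.
Hence $h_2(b,\cdot)$ is strictly increasing.

Replacing $(b,z)$ by $(b-2Bz,-z)$ leaves the left side of \eqref{hh} unchanged.
So $2Bz$ is a period of $h_2(\cdot,s)$ whenever $\|z\|^2=s$.
A sphere in a space of dimension at least two generates that space as an additive group.
Thus every vector in the range of $B$ is a period, and
\[
h_1(0,q(z))=h_2(Bz,\|z\|^2)=h_2(0,\|z\|^2).
\]
By strict monotonicity, $\|z\|$ is constant on the ellipsoid $q(z)=1$.
This proves the claim.

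Taking $V=\MC(X)$ gives (i).
For (ii), suppose that $\Omega$ fails \eqref{kariya}.
By Theorem~\ref{thm:priors}, after a translation we may take $V=L$.
Then $B=0$ and $q(z)=\|z\|_\Omega^2$.
By the claim, $\Omega$ acts as a scalar on the invariant space $L^\perp\supseteq\MC(X)^\perp$.
This is \eqref{kariya}, a contradiction.
\end{proof}

\begin{rem}
By Theorem~6.3 of \cite{M25}, two BLEs and their residual sums of squares can both coincide only if $\Omega=I_n$.
Theorem~\ref{thm:variance} shows that the posterior means of $\beta$ and $\sigma^2$ can both coincide for every matrix with Kariya's structure.
\end{rem}

\section{Concluding remarks}\label{sec:6}
The conditions of Kruskal and Kariya were found for least squares, but they also govern arbitrary admissible and Bayes estimators.
For normal errors and $\Omega$ without Kariya's structure, Theorem~\ref{thm:priors} solves the equality problem for all priors.
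For proper priors with non-arithmetic precision, its only solutions are translated BLEs.

Three questions are not settled here.
Under Kariya's structure, we have no complete list of the priors satisfying \eqref{equal}.
When $\MO$ has a common eigenvector in $\MC(X)$, we have not determined which nonlinear estimators of the form \eqref{form} are admissible.
Our proofs also require a nonsingular $\Omega$.

\end{document}
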